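# Limits of Optimization for Amortized Inverse Problems: Sharp Error Bounds on the MAP Path of a Log-Concave Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yang, Zhang and Lei (2023) solve inverse problems with a normalizing flow prior by following the MAP estimate as the prior weight $\lambda$ grows from zero. They give conditions under which this reaches the global minimum. We determine how accurate that path is in the worst case, when the prior is log-concave and equals the true image distribution.

For Gaussian denoising in dimension $n$, with a loss of condition number at most $\kappa$ at $\lambda=1$, the worst-case ratio of the best-tuned mean squared error to the Bayes error is $\Theta(\min\{\kappa^{2/3},n^2\})$. In decibels, and up to an additive constant, the path always achieves one third of the optimal denoising gain and sometimes no more. The lower bound uses a flow with one non-affine coupling layer that meets all the conditions of Liu et al. For compressed sensing with $m$ Gaussian measurements, we bound the error by $O(n/m)$ times a tail of the prior covariance, plus a noise term. No choice of $\lambda$ improves the order $n/m$.

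## 1 Introduction

In a linear inverse problem, an image $x_T\in\mathbb R^n$ has to be recovered from
$$y=Ax_T+e,\qquad e\sim\mathcal N(0,s^2I).$$
A normalizing flow supplies a prior density $p$ that can be evaluated exactly. This makes it natural to minimize the data misfit plus $-\lambda\log p$ (Asim et al., 2020; Whang et al., 2021). Write $x^*(\lambda)$ for the minimizer. The AIPO algorithm of Liu et al. (2023) tracks $x^*(\lambda)$ from $\lambda=0$ by warm starts. It provably finds the global minimum if the loss is smooth, a local error bound holds, and the path is Lipschitz.

Once the global minimum is reached, a better optimizer cannot change the reconstruction, and only $\lambda$ is left to tune. The experiments of Liu et al. already separate loss from quality. When denoising their test set with GLOW, AIPO has the lowest mean loss at all five weights, and by small margins also the lowest mean PSNR. Their best denoising results use $\lambda=0.3$ or $0.5$, although Bayes' rule prescribes $\lambda=1$. We therefore ask: with a perfect prior and exact optimization, how good is the best point on the path?

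It is known that the posterior mode can be a poor estimate. Jalal et al. (2021) prove that posterior sampling is instance-optimal in compressed sensing for arbitrary priors, a property that MAP lacks. Gribonval et al. (2012) show that $\ell_1$ decoding performs badly on Laplace signals. Burger and Lucka (2014) defend MAP for log-concave priors, but under a Bregman loss. For strongly log-concave posteriors, concentration around the mode bounds the error of MAP; Zhang et al. (2026) give a recent bound of this kind. In our setting the standard concentration bound gives the ratio $\kappa$ to the Bayes error.

Chatterjee (2014) and Prasadan and Neykov (2024) show that constrained least squares can miss the minimax rate. Their benchmark is the worst signal in a set, and there is no weight to tune. For the starting point $x^*(0)$ in compressed sensing, Asim et al. (2020) prove error bounds when the flow is linear.

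This paper gives matching upper and lower bounds for correctly specified log-concave priors.

- **Denoising.** Tuning reduces the worst-case ratio to $\Theta(\min\{\kappa^{2/3},n^2\})$. For large $n$ and $\kappa$, the lower bound holds even if $\lambda$ is chosen with knowledge of $x_T$.
- **Choice of weight.** For $n\ge\kappa$ and a fixed $\lambda\in(0,1]$, the worst-case ratio is $\Theta(\min\{\kappa,\lambda\kappa+\lambda^{-2}\})$. The best worst-case weight thus has order $\kappa^{-1/3}$.
- **Compressed sensing.** Covariance-tail bounds extend from linear flows to all log-concave priors, at the cost of a factor $n/m$ in the error norm. This factor is necessary.

To our knowledge, these rates are new. Section 2 gives the background, and Section 3 presents the construction and the theorems. Section 4 concludes. All proofs are in the appendix.

## 2 Backgrounds

### 2.1 Normalizing Flows

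A flow prior is the law of $G(z)$, where $z$ is standard Gaussian and $G$ is a diffeomorphism of $\mathbb R^n$. An *elementwise layer* applies an increasing map to each coordinate. A *coupling layer* fixes some coordinates and applies increasing maps, depending on the fixed ones, to the others. We do not require these maps to be affine.

### 2.2 Representative Inverse Problems

**Denoising** has $A=I$. The smallest achievable error is
$$\mathrm{MMSE}=\mathbb E\|\mathbb E[x_T\mid y]-x_T\|^2\le ns^2 .$$
The *gain* of an estimate $\hat x$ is $10\log_{10}(ns^2/\mathbb E\|\hat x-x_T\|^2)$. This is its PSNR improvement over $y$, computed from mean squared errors.

**Noisy compressed sensing (NCS)** has $A\in\mathbb R^{m\times n}$, $m<n$, with independent $\mathcal N(0,1/m)$ entries. If $\nu_1\ge\dots\ge\nu_n$ are the eigenvalues of the prior covariance, put
$$\tau_j^2=\sum_{i>j}\nu_i .$$
For a linear flow, noiseless data and $m\ge4$, Asim et al. (2020) prove $\tau_m^2\le\mathbb E\|x^*(0)-x_T\|^2\le m\,\tau_{m-2}^2$.

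Throughout, $x_T$, $A$ and $e$ are independent. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 3 Methodology

### 3.1 The MAP Path

Write $p=e^{-R}$. Following Liu et al., define
$$x^*(\lambda)\in\arg\min_x\ \frac{\|y-Ax\|^2}{2s^2}+\lambda R(x)\quad(\lambda>0),\qquad x^*(0)\in\arg\min_{Ax=y}R(x).\tag{1}$$
For denoising, let $\mathrm{Risk}(\lambda)=\mathbb E\|x^*(\lambda)-x_T\|^2$.

### 3.2 A Family of Hard Flow Priors

Fix a smooth $\psi:\mathbb R\to\mathbb R$ with $\psi=0$ on $(-\infty,1]$, $\psi'=1$ on $[2,\infty)$, and $0\le\psi''\le2$. Let
$$\varphi(W)=-\log\int e^{-V^2/2-\psi(V+W)}\,dV,\qquad a=\varphi'(0)/2 .$$
Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\varphi$ is convex. Its derivative is an average of $\psi'$ and lies in $(0,1)$. Thus $a\in(0,1/2)$ is an absolute constant.

Choose an integer $1\le k\le n/4$ and scales $0<\rho\le H\le n\rho$. Put $d=n-k-1\ge n/2$. Write $x=(u,v,w)\in\mathbb R^k\times\mathbb R^d\times\mathbb R$, $V_i=\sqrt n\,v_i/\rho$ and $W=w/H$. Up to a normalizing constant, define
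$$R(x)=\sum_{j=1}^k\sqrt{1+\frac{ku_j^2}{\rho^2}}+\sum_{i=1}^d\Big[\frac{V_i^2}2+\psi(V_i+W)\Big]+\frac dH\Big[\rho\,\psi\Big(-\frac w\rho\Big)-aw\Big].\tag{2}$$

Samples from this prior have norm $O(\rho)$, but its parts ask for incompatible weights. The Laplace-like block $u$ has bounded slope, so a small $\lambda$ leaves its noise in place. The term $-aw$ pushes $w$ to the right, and it is opposed only by the fluctuations of the $V_i$. Maximizing the density removes these fluctuations, so a large $\lambda$ moves $w$ by about $H$. This gap between joint and marginal modes is the mechanism in the example of Neyman and Scott (1948).

### 3.3 Theoretical Analysis

**Assumption 3.1** (correct log-concave prior). The image $x_T$ has density $p=e^{-R}$, where $R:\mathbb R^n\to\mathbb R$ is convex and differentiable.

**Assumption 3.2** (condition number). The gradient $\nabla R$ is $\beta$-Lipschitz, with $1+s^2\beta\le\kappa$.

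Let $\mathcal P(n,\kappa)$ be the class of priors satisfying both assumptions.

**Remark 3.3.** In denoising, these priors satisfy the three hypotheses of Liu et al. for every $y$ and every final weight $\Lambda$. The loss is $L$-smooth with $L=s^{-2}+\Lambda\beta$. It is $s^{-2}$-strongly convex, so the error bound holds globally with $\sigma=s^2$. Strong convexity and monotonicity of $\nabla R$ also give
$$\|x^*(\lambda)-x^*(\lambda')\|\le s^2|\lambda-\lambda'|\,\|\nabla R(x^*(\lambda'))\|\le s^2|\lambda-\lambda'|\,\|\nabla R(y)\| .$$
Thus $\kappa$ bounds their product $L\sigma$ at $\Lambda=1$.

We begin with an upper bound that needs no condition number.

**Theorem 3.4.** In denoising under Assumption 3.1, every $\lambda\in(0,1]$ satisfies
$$\mathrm{Risk}(\lambda)\le8\lambda ns^2+13000\,\frac{\mathrm{MMSE}}{\lambda^2}.$$
In particular, if $\mathrm{MMSE}=\xi^3ns^2$, then $\mathrm{Risk}(\xi)\le C\xi ns^2$.

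The cube root cannot be improved anywhere on the path.

**Theorem 3.5.** There is an absolute integer $K_0$ with the following property. Let $k$ be an integer with $K_0\le k\le n/K_0$, and let $\xi=k/n$. In denoising, some prior of the form (2) belongs to $\mathcal P(n,\xi^{-3})$ and satisfies
$$\xi^3ns^2\le\mathrm{MMSE}\le\mathbb E\|x_T\|^2\le C\xi^3ns^2,$$
$$\Pr\Big[\inf_{\lambda\ge0}\|x^*(\lambda)-x_T\|^2\ge\frac{\xi ns^2}{16}\Big]\ge0.9 .$$

Taking logarithms in these two theorems gives the one-third law for the gain. In the example, even an independent prior sample has mean squared error $O(\mathrm{MMSE})$. That sample is the random initialization used as a baseline by Liu et al. Optimizing it to the global minimum increases its error by a factor $\Omega(\xi^{-2})$, whichever weight is used.

Our main result identifies the worst-case ratios.

**Theorem 3.6.** Consider denoising with $n\ge1$ and $\kappa\ge2$.

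(i) With the infimum taken over all measurable rules $\lambda(y)\ge0$, which may depend on $p$,
$$\sup_{p\in\mathcal P(n,\kappa)}\ \inf_{\lambda(\cdot)}\ \frac{\mathbb E\|x^*(\lambda(y))-x_T\|^2}{\mathrm{MMSE}}\asymp\min\{\kappa^{2/3},n^2\}.$$
The upper bound is attained by $\lambda=\kappa^{-1/3}$ if $n\ge\kappa^{1/3}$, and by $\lambda=1$ otherwise.

(ii) If $n\ge\kappa$, then for each fixed $\lambda\in(0,1]$,
$$\sup_{p\in\mathcal P(n,\kappa)}\frac{\mathrm{Risk}(\lambda)}{\mathrm{MMSE}}\asymp\min\{\kappa,\ \lambda\kappa+\lambda^{-2}\}.$$

The same tools apply to compressed sensing.

**Theorem 3.7.** There are absolute constants $c_0\in(0,1)$ and $K_1$ such that the following hold for NCS under Assumption 3.1.

(i) With probability at least $0.9$, every minimizer at $\lambda=m/n$ satisfies
$$\|x^*(m/n)-x_T\|\le C\Big(\frac nm\,\tau_{\lfloor c_0m\rfloor}+s\sqrt m\Big).$$
For noiseless data, the same holds for $x^*(0)$ with $s=0$.

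(ii) Suppose $K_1\le m\le n/K_1$. There is a prior of the form (2), with any prescribed $\tau_0>0$, such that with probability at least $0.9$, every minimizer at every $\lambda\ge0$ satisfies
$$\|x^*(\lambda)-x_T\|\ge c\,\frac nm\,\tau_0 .$$
This holds at every noise level, including zero.

(iii) Every decoder using $j\ge1$ fixed noiseless linear measurements has mean squared error at least $c\,\tau_{4j}^2$.

On noiseless data, the exact starting point of AIPO is therefore within a factor $O(n/m)$ of the root mean squared error of the best decoder that has a small constant fraction of the measurements. In (ii), the entire path loses this factor against the prior mean, which uses no measurements.

*Proof sketch.* The upper bounds rest on one observation. If $T$ has high density and $X$ is a fresh sample from a log-concave law, then $\theta T+(1-\theta)X$ reveals only $O(\theta n)$ nats about $T$. Yet it locates $T$ to within $1/\theta$ times the spread of $X$. Chaining over $\theta$ limits how strongly $T$ can correlate with Gaussian noise. In denoising we apply this to the posterior given an independent second observation, whose mean squared spread is exactly the MMSE. For the lower bounds, the optimality condition in (1) forces either $u$ or $w$ in (2) to be far from the truth. ∎

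## 4 Conclusions

A correct prior, exact optimization and ideal tuning do not make the MAP path statistically optimal, even under all the conditions of Liu et al. For log-concave priors, the worst-case loss has order $\min\{\kappa^{2/3},n^2\}$ in denoising risk. In compressed sensing it has order $n/m$ in error norm, relative to the covariance tail. Better worst-case reconstructions require a change of estimator.

The lower bounds apply to every class of flows containing (2). The upper bounds need log-concavity, which trained image flows need not have. Our constants are too large to predict PSNR on a particular dataset, and we have not treated inpainting.

## A Omitted Proofs

In all denoising proofs we rescale $x$ so that $s=1$. This preserves $\lambda$, $\kappa$, the error ratios and the family (2).

### A.1 Proof of Theorem 3.4

We use two lemmas. The first collects standard facts.

**Lemma A.1.** Let $X$ have density $\pi=e^{-U}$ on $\mathbb R^n$, with $U$ convex and differentiable. Let $\bar x$ be its mean, $x_0$ a mode, and $\rho^2=\operatorname{tr}\operatorname{Cov}X$.

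(a) $\mathbb EU(X)-U(x_0)\le n$.

(b) $\|x_0-\bar x\|\le8n\rho$.

(c) If $\nabla U$ is $\kappa$-Lipschitz, then $\rho^2\ge n/\kappa$.

*Proof.* Integration by parts gives $\mathbb E\langle\nabla U(X),X-z\rangle=n$ for every fixed $z$. Taking $z=x_0$ and using convexity proves (a). For (c), take $z=\bar x$ and apply Cauchy–Schwarz, using $\mathbb E\|\nabla U\|^2=\mathbb E\operatorname{tr}\nabla^2U\le n\kappa$.

For (b), let $S$ be the ball of radius $2\rho$ about $\bar x$, so that $\pi(S)\ge3/4$. Put $\theta=1/(2n)$ and $S'=\theta x_0+(1-\theta)S$. Moving toward a mode does not decrease the density, so $\pi(S')\ge(1-\theta)^n\pi(S)\ge3/8$. Hence the balls $S$ and $S'$ intersect, and their centers satisfy $\theta\|x_0-\bar x\|\le4\rho$. ∎

The next lemma uses information-theoretic chaining (Asadi et al., 2018; Zhou et al., 2022). Its single-scale estimate is an analogue of the covering bound of Hartzoulaki (2003) for isotropic convex bodies.

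**Lemma A.2.** Let $g\sim\mathcal N(0,I_n)$ be independent of a $\sigma$-field $\mathcal F$. Let a vector $x$ and a density $\pi=e^{-U}$ as in Lemma A.1 be $\mathcal F$-measurable. Let $T$ be measurable with respect to $(\mathcal F,g)$, and let $P$ be a fixed orthogonal projection. Suppose $t\ge4\rho>0$ and
$$\mathbb E\operatorname{tr}(P\operatorname{Cov}\pi)\le\rho^2,\qquad\mathbb E\|P(T-x)\|^2\le t^2,\qquad B:=2n+\mathbb E\Big[U(T)-\int U\,d\pi\Big]<\infty .$$
Then $\mathbb E\langle g,P(T-x)\rangle\le15\sqrt{B\rho t}$.

*Proof.* Lemma A.1(a) gives $B\ge n$. Choose an integer $J\ge1$ with $\rho/t<2^{-J}\le2\rho/t$. Set $\theta_j=2^{j-1-J}$ for $1\le j\le J$, so that $\theta_J=1/2$. Given $\mathcal F$, draw $X_1,\dots,X_J$ from $\pi$, independently of each other and of $g$. Define
$$Z_j=\theta_jT+(1-\theta_j)X_j,\qquad\mathcal F_j=\sigma(\mathcal F,Z_1,\dots,Z_j),\qquad\mathcal F_0=\mathcal F .$$

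*Information.* Given $(\mathcal F,g)$, the law $q_j$ of $Z_j$ has entropy $\int U\,d\pi+n\log(1-\theta_j)$. Convexity of $U$ and the bound $-\log(1-\theta_j)\le2\theta_j$ yield
$$\mathrm{KL}(q_j\|\pi)\le\theta_j\Big[U(T)-\int U\,d\pi\Big]+2n\theta_j .$$
The $Z_i$ are independent given $(\mathcal F,g)$. Using $\pi^{\otimes j}$ as a reference law, we obtain
$$I(g;Z_1,\dots,Z_j\mid\mathcal F)\le\sum_{i\le j}\mathbb E\,\mathrm{KL}(q_i\|\pi)\le2\theta_jB .$$
A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from $\mathcal N(0,I)$. Therefore $g_j=\mathbb E[g\mid\mathcal F_j]$ satisfies $\mathbb E\|g_j\|^2\le4\theta_jB$.

*Accuracy.* Put $Y=P(T-x)$ and $Y_j=\mathbb E[Y\mid\mathcal F_j]$, and let $\bar x$ be the mean of $\pi$. For $j\ge1$, the vector
$$P\Big(\frac{Z_j-(1-\theta_j)\bar x}{\theta_j}-x\Big)=Y+\frac{1-\theta_j}{\theta_j}P(X_j-\bar x)$$
is $\mathcal F_j$-measurable. Hence $\|Y-Y_j\|_{L^2}\le\rho/\theta_j$ and $\|Y-Y_J\|_{L^2}\le\rho$. Also $\|Y-Y_0\|_{L^2}\le t\le2\rho/\theta_1$. For all $j\ge1$ it follows that
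$$\|Y_j-Y_{j-1}\|_{L^2}\le\|Y-Y_{j-1}\|_{L^2}\le2\rho/\theta_j .$$

*Chaining.* Since $\mathbb E\langle g,Y_0\rangle=0$,
$$\mathbb E\langle g,Y\rangle=\sum_{j=1}^J\mathbb E\langle g_j,Y_j-Y_{j-1}\rangle+\mathbb E\langle g,Y-Y_J\rangle\le4\rho\sqrt B\sum_{j=1}^J\theta_j^{-1/2}+\rho\sqrt n .$$
The last sum is at most $\sqrt{t/\rho}/(1-2^{-1/2})$, and $\rho\sqrt n\le\frac12\sqrt{B\rho t}$. The claim follows. ∎

*Proof of Theorem 3.4.* Put $T=x^*(\lambda)$, $r=\mathrm{Risk}(\lambda)$ and $\Delta=\mathbb E[R(T)-R(x_T)]$. The map $y\mapsto T$ is 1-Lipschitz, so $r<\infty$. By Lemma A.1(a), $\Delta\ge-n$. Optimality gives $\lambda\nabla R(T)=y-T$, so convexity implies
$$\lambda\,(R(x_T)-R(T))\ge\langle y-T,x_T-T\rangle=\|T-x_T\|^2-\langle e,T-x_T\rangle .$$
Thus $\Delta$ is finite and
$$r+\lambda\Delta\le\mathbb E\langle e,T-x_T\rangle.\tag{3}$$

Let $y'=x_T+e'$, where $e'$ is an independent copy of $e$. Take $\mathcal F=\sigma(x_T,y')$, $g=e$, $x=x_T$ and $P=I$. Let $\pi$ be the law of $x_T$ given $y'$ alone. Then $\mathbb E\operatorname{tr}\operatorname{Cov}\pi=\mathrm{MMSE}=:\rho^2$, and $U(z)=R(z)+\frac12\|z-y'\|^2$ up to a term depending only on $y'$.

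Since $e'$ is independent of $T-x_T$, we have $\mathbb E\|T-y'\|^2=r+n$. Also $\mathbb E\|x_T-y'\|^2=n$. Therefore
$$B=2n+\Delta+r/2 .$$
Put $t=\sqrt r$. If $t<4\rho$, the theorem holds. Otherwise (3) and Lemma A.2 give
$$r+\lambda(B-2n-r/2)\le15\sqrt{B\rho t}\le\lambda B+57\rho t/\lambda .$$
Since $\lambda\le1$,
$$r\le4\lambda n+\frac{114\rho t}\lambda\le4\lambda n+\frac r2+\frac{114^2\rho^2}{2\lambda^2}.$$
Rearranging proves the theorem, because $114^2<13000$. ∎

### A.2 Proof of Theorem 3.5

**Lemma A.3.** Formula (2) defines a smooth log-concave prior, generated by an elementwise layer followed by one coupling layer. For an absolute constant $C_0$:

(a) $\mathbb E\|x_T\|^2\le C_0\rho^2$ and $\nabla^2R\preceq(6n/\rho^2)I$.

(b) $\|\nabla_uR\|\le k/\rho$ everywhere.

(c) $H|\partial_wR|+\rho\|\nabla_vR\|\ge an/2$ wherever $w\le H$.

*Proof.* Every term in (2) is smooth and convex. After integrating out $v$, the potential $\Phi$ of $w$ has derivative
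$$\Phi'(w)=\frac dH\big[\varphi'(w/H)-\psi'(-w/\rho)-a\big].$$
This is at least $ad/H$ for $w\ge0$, and at most $-ad/H$ for $w\le-2\rho$. So the density is integrable. On either side of $[-2\rho,0]$, the conditional overshoot is stochastically dominated by an exponential variable of rate $ad/H$. Hence
$$\|w\|_{L^2}\le2\rho+\sqrt2\,H/(ad)\le(2+3/a)\rho .$$

Given $w$, integration by parts yields $\mathbb E[V_i(V_i+\psi'(V_i+W))]=1$. Thus $\mathbb EV_i^2\le1+\mathbb E|V_i|$, which gives $\mathbb EV_i^2\le3$ and $\mathbb E\|v\|^2\le3\rho^2$. Each $\sqrt k\,u_j/\rho$ has a fixed law with finite variance. This proves the moment bound.

The variables $u_1,\dots,u_k,w$ are independent, so their quantile maps generate them elementwise from Gaussians. Given $w$, the $v_i$ are independent, so their conditional quantile maps form a coupling layer. All these densities are smooth and positive, so the composition is a diffeomorphism.

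The second derivative of $R$ in a direction $(h_u,h_v,h_w)$ is at most
$$\frac k{\rho^2}\|h_u\|^2+\frac{5n}{\rho^2}\|h_v\|^2+\Big(\frac{4d}{H^2}+\frac{2d}{H\rho}\Big)h_w^2 .$$
Since $H\ge\rho$, this completes (a). Part (b) follows from $|\partial_{u_j}R|\le\sqrt k/\rho$.

For (c), suppose $W\le1$. Whenever $\psi'(V_i+W)>0$, we have $V_i>0$. So for every $i$,
$$\psi'(V_i+W)\le|V_i+\psi'(V_i+W)|=\frac\rho{\sqrt n}|\partial_{v_i}R| .$$
By Cauchy–Schwarz,
$$H\partial_wR\le\sum_i\psi'(V_i+W)-ad\le\rho\|\nabla_vR\|-an/2 .\qquad∎$$

**Lemma A.4.** There is an absolute constant $K\ge1$ such that the following hold in denoising with the prior (2). Write $D_\lambda=\|x^*(\lambda)-x_T\|$.

(a) If $k\ge K$, then with probability at least $0.95$, $D_\lambda\ge\sqrt k/4$ for all $0\le\lambda\le\rho/(4\sqrt k)$.

(b) If $K\max\{1,\rho\}\le H\le\sqrt n$, then with probability at least $0.95$, $D_\lambda\ge H/2$ for all $\lambda\ge(4H^2+6\rho\sqrt n)/(an)$.

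*Proof.* For every $\lambda\ge0$,
$$\lambda\nabla R(x^*(\lambda))=e-(x^*(\lambda)-x_T).\tag{4}$$

(a) For large $K$, we have $\|e_u\|\ge\sqrt k/2$ with probability at least $0.95$. Then (4) and Lemma A.3(b) give $D_\lambda\ge\sqrt k/2-\lambda k/\rho\ge\sqrt k/4$.

(b) Note that $n\ge K^2$. For large $K$, Chebyshev's inequality and Lemma A.3(a) show that, with probability at least $0.95$,
$$\|e_v\|\le2\sqrt n,\qquad|e_w|\le H,\qquad|w_T|\le H/2,$$
where $w_T$ is the last coordinate of $x_T$. On this event, suppose $D_\lambda<H/2$. The last coordinate of $x^*(\lambda)$ is then at most $H$. Lemma A.3(c) and (4) imply
$$\lambda an/2\le H(H+D_\lambda)+\rho(2\sqrt n+D_\lambda)<2H^2+3\rho\sqrt n .$$
So $\lambda$ lies below the stated range. ∎

*Proof of Theorem 3.5.* Put $b=40/a$, $H=\sqrt k$ and $\rho=b\xi\sqrt k$. Take $K_0\ge\max\{K^2,Kb,b^2\}$. Then the parameters are admissible in (2), and both parts of Lemma A.4 apply. Moreover, $\rho\sqrt n=bk\sqrt\xi\le k$.

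Part (a) covers all $\lambda\le b\xi/4=10\xi/a$. Part (b) covers all $\lambda\ge10\xi/a$. So with probability at least $0.9$, $D_\lambda^2\ge k/16$ for every $\lambda\ge0$.

Finally, $\rho^2=b^2\xi^3n$. Lemma A.3(a) gives $\mathrm{MMSE}\le\mathbb E\|x_T\|^2\le C\xi^3n$ and $1+\beta\le1+6/(b^2\xi^3)\le\xi^{-3}$. Applying Lemma A.1(c) to the posterior gives $\mathrm{MMSE}\ge\xi^3n$. ∎

### A.3 Proof of Theorem 3.6

*Upper bounds.* Lemma A.1(c), applied to the posterior, gives $\mathrm{MMSE}\ge n/\kappa$. By Theorem 3.4,
$$\mathrm{Risk}(\lambda)/\mathrm{MMSE}\le8\lambda\kappa+13000\lambda^{-2},$$
which is $O(\kappa^{2/3})$ at $\lambda=\kappa^{-1/3}$. For $\lambda\le1$, inequality (3) and $\Delta\ge-n$ also give $r\le\sqrt{nr}+n$. Hence $r\le3n\le3\kappa\,\mathrm{MMSE}$. Finally, $x^*(1)$ is the posterior mode, so Lemma A.1(b) gives $\mathrm{Risk}(1)\le(1+64n^2)\,\mathrm{MMSE}$.

*Lower bound in (i).* The class contains Gaussians of large variance, and every ratio is at least one. Let $k=\max\{K_0,\lceil n\kappa^{-1/3}\rceil\}$, so that $n/k\asymp\min\{n,\kappa^{1/3}\}$. If $k>n/K_0$, this quantity is bounded and there is nothing to prove. Otherwise Theorem 3.5 supplies a prior in $\mathcal P(n,\kappa)$ with ratio at least $c(n/k)^2$.

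*Lower bound in (ii).* We may likewise assume that $\kappa$ exceeds a large absolute constant. Put $\rho^2=12n/\kappa\ge12$. By Lemma A.3(a), every prior (2) with this $\rho$ lies in $\mathcal P(n,\kappa)$ and has $\mathrm{MMSE}\le C_0\rho^2$.

If $\lambda<\kappa^{-1/3}$, take $H=\rho$ and $k=\lfloor\min\{n/4,\rho^2/(16\lambda^2)\}\rfloor$. Then $k\ge K$, and Lemma A.4(a) gives a ratio of at least $ck/\rho^2\asymp\min\{\kappa,\lambda^{-2}\}$. This suffices because $\lambda\kappa\le\lambda^{-2}$.

If $\lambda\ge\kappa^{-1/3}$, take $k=1$ and $H^2=a\lambda n/8\le n$. Then $H^2/\rho^2=a\lambda\kappa/96$ lies in $[K^2,n^2]$, and
$$\frac{4H^2+6\rho\sqrt n}{an}=\frac\lambda2+\frac{6\sqrt{12}}{a\sqrt\kappa}\le\lambda .$$
Lemma A.4(b) gives a ratio of at least $cH^2/\rho^2\asymp\lambda\kappa$. This suffices because $\lambda^{-2}\le\lambda\kappa$. ∎

### A.4 Proof of Theorem 3.7

We use three published results.

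- **Matrix deviation** (Liaw et al., 2017). For bounded $S\subset\mathbb R^n$ containing $0$, and $g\sim\mathcal N(0,I_n)$,
$$\mathbb E\sup_{h\in S}\big|\|Ah\|-\|h\|\big|\le Cm^{-1/2}\,\mathbb E\sup_{h\in S}\langle g,h\rangle .$$
- **Gaussian singular values** (Davidson and Szarek, 2001). For $N\ge m$, the singular values of a standard Gaussian $N\times m$ matrix lie within $\sqrt m+q$ of $\sqrt N$, with probability at least $1-2e^{-q^2/2}$.
- **Slicing** (Klartag and Lehec, 2025, in the equivalent entropy form of Bobkov and Madiman, 2011). The entropy of a log-concave density on $\mathbb R^N$ is at least that of the Gaussian with the same covariance, minus $CN$. Only part (iii) uses this.

*Proof of (i).* By Lemma A.1(a) and Markov's inequality, with probability at least $0.98$,
$$R(x_T)-\min R\le100n,\qquad\|e\|^2\le100ms^2 .$$
Fix such $x_T$ and $e$. Let $x^*=x^*(m/n)$ and $\Omega=\{R\le\min R+150n\}$. Comparing the losses at $x^*$ and $x_T$ gives
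$$\frac{\|y-Ax^*\|^2}{2s^2}+\frac mn\big(R(x^*)-\min R\big)\le150m .$$
Therefore
$$x^*\in\Omega,\qquad\|A(x^*-x_T)\|\le28s\sqrt m.\tag{5}$$
For noiseless data, $x^*=x^*(0)$ satisfies (5) with $s=0$.

Let $j=\lfloor c_0m\rfloor$, and let $P$ project orthogonally off the top $j$ covariance eigenvectors. For $t\ge4\tau_j$, define the compact convex set $S=\{h\in\Omega-x_T:\|h\|\le t\}$, which contains $0$.

Apply Lemma A.2 with trivial $\mathcal F$, $\pi=p$, $x=x_T$ and $\rho=\tau_j$. Let $T-x_T$ be a measurable maximizer of $\langle g,Ph\rangle$ over $S$. Then $B\le152n$, so
$$\mathbb E\sup_{h\in S}\langle g,h\rangle\le t\sqrt j+15\sqrt{152\,n\tau_jt}.$$
By matrix deviation and Markov's inequality, there is an absolute $C_1\ge1$ such that, with probability at least $0.99$,
$$\sup_{h\in S}\big|\|Ah\|-\|h\|\big|\le C_1\Big(t\sqrt{j/m}+\sqrt{n\tau_jt/m}\Big).$$
Choose $c_0=1/(16C_1^2)$ and $t=16C_1^2(n/m)\tau_j+56s\sqrt m$. The right side is then at most $t/2$.

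If $\|x^*-x_T\|>t$, rescale this vector to have length $t$. The result $h$ lies in $S$ by convexity. Since $\tau_j>0$, we get $\|A(x^*-x_T)\|\ge\|Ah\|\ge t/2>28s\sqrt m$. This contradicts (5). ∎

*Proof of (ii).* Use (2) with $k=16m$ and $H=a\rho n/(64m)$. These parameters are admissible for large $K_1$. Changing $\rho$ dilates the prior, so $\tau_0$ can be prescribed.

Split the columns of $A$ as $(A_u,A_v,A_w)$. For large $K_1$, the singular value bound with $q=\sqrt m$ and Chebyshev's inequality show that, with probability at least $0.9$,
$$\|A_u^\top\eta\|\ge2\|\eta\|\ \text{ for all }\eta,\qquad\|A_v\|\le3\sqrt{n/m},\qquad\|A_w\|\le2,\qquad|w_T|\le H/2 .$$
For every $y$ and every $\lambda\ge0$, a minimizer in (1) satisfies $\nabla R(x^*)=A^\top\eta$ for some $\eta\in\mathbb R^m$. Lemma A.3(b) forces $\|\eta\|\le8m/\rho$. Consequently, at $x^*$,
$$H|\partial_wR|+\rho\|\nabla_vR\|\le an/4+24\sqrt{nm}<an/2,$$
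provided $K_1>(96/a)^2$. By Lemma A.3(c), the last coordinate of $x^*$ exceeds $H$. Hence $\|x^*-x_T\|\ge H/2\ge c(n/m)\tau_0$, since $\tau_0^2\le C_0\rho^2$. ∎

*Proof of (iii).* Let $Z=Mx_T$ be the measurements. After deleting redundant rows, $M$ has full row rank, at most $j$. Consider each $\ell\in\{2j,4j,8j,\dots\}$ with $2\ell\le n$.

In the span of covariance eigenvectors $\ell+1,\dots,2\ell$, the directions uncorrelated with $Z$ form a subspace of codimension at most $j\le\ell/2$. Choose a subspace $F_\ell$ of these directions with dimension $\ell/2$. Let $X_\ell$ be the coordinates of $x_T$ in an orthonormal basis of $F_\ell$.

The vector $(X_\ell,Z)$ is log-concave with nonsingular block-diagonal covariance, and $\operatorname{Cov}X_\ell\succeq\nu_{2\ell}I$. Apply slicing to $(X_\ell,Z)$ and the Gaussian maximum entropy bound to $Z$. For the conditional differential entropy, this gives
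$$h(X_\ell\mid Z)\ge\frac\ell4\log(2\pi\mathrm e\,\nu_{2\ell})-C\ell .$$
Applying the maximum entropy bound to the residual now yields
$$\mathbb E\|X_\ell-\mathbb E[X_\ell\mid Z]\|^2\ge c\,\ell\,\nu_{2\ell}\ge\frac c2\sum_{2\ell<i\le\min\{4\ell,n\}}\nu_i .$$
The subspaces $F_\ell$ are mutually orthogonal, and these index ranges cover all $4j<i\le n$. Summing over $\ell$ proves the claim. ∎
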